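# On the asymptotic posterior distribution of means of generalized gamma and Poisson–Dirichlet mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized generalized gamma and two-parameter Poisson–Dirichlet priors give inconsistent posterior means for continuous data, and the usual remedy is to use them inside a mixture. We determine how far this remedy works for location mixtures of normals on $\mathbb R^d$, with a Gaussian base measure, a standard bandwidth prior and a light-tailed true density. Smoothness is measured by the rate of approximation by normal mixtures. For every index $\gamma\in(0,1)$, the mean vector satisfies the Bernstein–von Mises theorem when the true density has smoothness $s>d/2$. This threshold is sharp: for every $s<d/2$, there are densities for which the posterior misses the mean by $n^{-2s/(2s+d)+o(1)}$. If $d\le3$ and the smoothness is exactly $s>d/2$, with $s<2/\gamma$ in the generalized gamma case, the theorem extends to means of smooth functions of polynomial growth. The proofs rest on a Harnack inequality for the joint law of finitely many random means. It replaces the quasi-invariance of the Dirichlet process, which these priors lack.

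*Keywords:* Bayesian nonparametrics; Bernstein–von Mises theorem; Gibbs-type priors; Harnack inequality; means of random probability measures; mixture models; normalized random measures

## 1. Introduction

The distribution theory of random means began with the work of Cifarelli and Regazzini [5] on the Dirichlet process and was extended in [18] to normalized random measures with independent increments (NRMI's). James, Lijoi and Prünster [13] obtained exact posterior distributions for means of NRMI's and of their mixtures. Their examples include the generalized gamma NRMI, whose use in mixture modelling is developed in [15], and the related two-parameter Poisson–Dirichlet process.

The last section of [13] asks how such posteriors behave when the data come from a fixed distribution. If a prior with index $\gamma>0$ is applied directly to continuous data, the prior guess keeps weight $\gamma$ in the limit and the posterior of a mean is inconsistent. Mixtures restore consistency, but the authors note that no Bernstein–von Mises theorem was available for them. Thus it was unclear whether mixing removes the bias on the scale $n^{-1/2}$, which is the scale that decides the validity of credible intervals.

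For direct observations, the limiting posterior is described in [7, 11, 25]. For functionals of a density, a general method is developed in [3, 19], and [20] gives an approach by integration by parts. Structural parameters of mixture models are treated in [4] and, closest to our setting, in [6]. The latter paper gives a change-of-measure tool for species sampling priors and applies it to Dirichlet and finite mixtures. These results do not settle the case of means of mixtures with $\gamma>0$.

The obstacle is the following. The method of [3] requires the prior to be almost unchanged by a perturbation of size $n^{-1/2}$ in the least favourable direction. For a mean, this perturbation reweights the mixing measure. The Dirichlet process is quasi-invariant under bounded reweighting [23]. When $\gamma>0$, every non-constant reweighting produces a law that is singular with respect to the prior.

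We show that the singularity is harmless if the random measure is observed through a limited number of means. A perturbation of size $\delta\le1$ changes the logarithm of the probability $p$ of any event determined by $N$ means by at most $C\delta\{N\log(2N)+\log(1/p)\}$, whichever means are chosen. For normal location mixtures with a Gaussian base measure and light-tailed data, this gives the Bernstein–von Mises theorem for the mean vector above smoothness $d/2$, for all $\gamma\in(0,1)$. Under additional conditions, which include $d\le3$, it also gives the theorem for smooth linear functionals. Below smoothness $d/2$, the bias can survive mixing, and we find its exact exponent.

Section 2 fixes the notation. Section 3.1 contains the inequality for random means and Section 3.2 a general limit theorem for means of mixtures. Section 4 derives the smoothness threshold and proves that it is sharp. Section 5 lists what remains open. All proofs are in the Appendix.

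## 2. Preliminaries and basic definitions

Let $P_0$ be a non-atomic probability measure on a Polish space $\mathbb X$ and let $\gamma\in(0,1)$. The $\gamma$-stable completely random measure with base measure $P_0$ is $\tilde\mu=\sum_jv_j\delta_{x_j}$, where the $(v_j,x_j)$ form a Poisson process with intensity
$$\frac{\gamma}{\Gamma(1-\gamma)}\,v^{-1-\gamma}\,\mathrm dv\,P_0(\mathrm dx).$$
Write $\mathbb E_\gamma$ for the corresponding expectation, $T=\tilde\mu(\mathbb X)$ and $\tilde\mu(g)=\int g\,\mathrm d\tilde\mu$. The law of $T$ is positive stable and does not depend on $P_0$.

**Definition 2.1.** *Let $\omega\ge0$ satisfy $\mathbb E_\gamma\omega(T)=1$. A random probability measure $\tilde P$ is of Gibbs type with parameters $(\gamma,\omega,P_0)$ if $\mathbb EF(\tilde P)=\mathbb E_\gamma[\omega(T)F(\tilde\mu/T)]$ for all measurable $F\ge0$.*

See [9, 17] for this class. Except in Section 3.1, we take
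$$\omega(t)\propto t^{-\theta}\mathrm e^{-\tau t},\qquad\theta>-\gamma,\quad\tau\ge0.\tag{1}$$
For $\tau=0$, this is the two-parameter Poisson–Dirichlet process. For $\theta=0$, it is the generalized gamma NRMI.

We recall the posterior structure under (1); see [12, 17]. Let a sample $X_1,\dots,X_n$ from $\tilde P$ have distinct values $X_1^*,\dots,X_K^*$, with frequencies $n_1,\dots,n_K$. Given the sample,
$$\tilde P\stackrel d=(1-W_0)\sum_{j=1}^KW_j\delta_{X_j^*}+W_0\tilde P'.\tag{2}$$
Here, $(W_1,\dots,W_K)$ is Dirichlet$(n_1-\gamma,\dots,n_K-\gamma)$ and independent of $(W_0,\tilde P')$. The atoms of $\tilde P'$ are i.i.d. from $P_0$, independently of its weights and of $W_0$. The density of $W_0$ is proportional to
$$w^{\theta+K\gamma-1}(1-w)^{n-K\gamma-1}\,\mathbb E_\gamma[T^{-\theta-K\gamma}\mathrm e^{-\tau T/w}].$$
The last factor is non-decreasing in $w$, so
$$W_0\ \text{ stochastically dominates }\ \mathrm{Beta}(\theta+K\gamma,\,n-K\gamma).\tag{3}$$

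For mixtures, let $\mathbb X=\mathbb R^d$ and $P_0=\mathrm N(0,\sigma_0^2I)$. Denote the $\mathrm N(0,\sigma^2I)$ density by $k_\sigma$ and set $f_{P,\sigma}=k_\sigma*P$. The model is
$$Y_i\mid X_i,\sigma\stackrel{\rm ind}{\sim}\mathrm N(X_i,\sigma^2I),\qquad X_i\mid\tilde P\stackrel{\rm i.i.d.}{\sim}\tilde P.\tag{4}$$
The bandwidth $\sigma$ is independent of $(\tilde P,\mathbf X)$ and satisfies $\mathbb P(\sigma<x)\le C\exp(-cx^{-d})$. This holds if $\sigma$ is fixed or if $\sigma^{-d}$ has a gamma distribution. We write $\tilde Q$ for the probability measure with density $f_{\tilde P,\sigma}$, $\Pi$ for the prior of $(\tilde P,\sigma)$ and $\mathbb P$ for the joint law of all the variables in (4).

The posterior is studied when $\mathbf Y=(Y_1,\dots,Y_n)$ is i.i.d. from a distribution $P_{\rm tr}$. We always assume that its density satisfies
$$f_{\rm tr}(y)\le C\exp(-|y|^c)\qquad\text{for some }C,c>0.\tag{5}$$
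A statement holds *with high posterior probability* if its posterior probability tends to one in $P_{\rm tr}$-probability. Let $\hat P_n$ be the empirical measure and $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Define
$$L_n(P,\sigma)=\prod_{i=1}^n\frac{f_{P,\sigma}(Y_i)}{f_{\rm tr}(Y_i)},\qquad m_n=\int L_n\,\mathrm d\Pi.$$

**Definition 2.2.** *The Bernstein–von Mises theorem holds for $g$ if the posterior law of $\sqrt n\{\tilde Q(g)-\hat P_n(g)\}$ converges weakly, in $P_{\rm tr}$-probability, to $\mathrm N(0,V)$, where $V=\mathrm{Var}_{\rm tr}\,g(Y_1)$.*

In this case, if $V>0$, equal-tailed credible intervals have asymptotically correct coverage. If the theorem holds on a linear space of functions, then it holds jointly for finitely many of them. We denote by $\mathscr G$ the space of $C^2$ functions on $\mathbb R^d$ whose second derivatives grow at most polynomially.

## 3. Stability and posterior limits of means

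### 3.1. Means of Gibbs-type priors

For a bounded function $h$, define the reweighted measure
$$P^h(\mathrm dx)=\frac{\mathrm e^{h(x)}P(\mathrm dx)}{P(\mathrm e^h)}.$$
When listed by decreasing weight, the atoms of $\tilde P$ have limiting empirical distribution $P_0$. For $\tilde P^h$, the limit is proportional to $\mathrm e^{\gamma h}P_0$. Hence the two laws are mutually singular unless $h$ is $P_0$-a.s. constant. Changing the base measure also gives a singular law. Nevertheless, finitely many means are stable under both operations.

**Theorem 3.1.** *Let $\tilde P$ be of Gibbs type with parameters $(\gamma,\omega,P_0)$, where $\mathbb E_\gamma\omega(T)^q<\infty$ for some $q>1$. Let $\tilde P_1$ be either*

*(i) of Gibbs type with parameters $(\gamma,\omega,P_1)$, where $|\log(\mathrm dP_1/\mathrm dP_0)|\le\delta$; or*

*(ii) equal to $\tilde P^h$, where $|h|\le\delta$.*

*For bounded measurable $\varphi:\mathbb X\to\mathbb R^N$ and measurable $F:\mathbb R^N\to[0,1]$, set*
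$$\Lambda_0=N\log(2N)-\log\mathbb EF(\tilde P(\varphi)),\qquad\Lambda_1=N\log(2N)-\log\mathbb EF(\tilde P_1(\varphi)).$$
*Then*
$$\mathrm e^{-C\delta}\Lambda_0\le\Lambda_1\le\mathrm e^{C\delta}\Lambda_0,\tag{6}$$
*where $C$ depends only on $\gamma$, $q$ and $\mathbb E_\gamma\omega(T)^q$.*

The constant does not depend on $P_0$, $\varphi$ or $N$, and no non-degeneracy of $\varphi$ is assumed. Since $\Lambda_1\ge\mathrm e^{-C\delta}\min\{\Lambda_0,N\log(2N)+x\}$, it follows that for all $x\ge0$,
$$\mathbb EF(\tilde P_1(\varphi))\le\mathrm e^{C\delta\{N\log(2N)+x\}}\{\mathbb EF(\tilde P(\varphi))+\mathrm e^{-x}\}.\tag{7}$$
The same holds with $\tilde P$ and $\tilde P_1$ interchanged.

*Remark 3.1.* The form of (6) is reminiscent of Hamilton's estimate for bounded solutions of the heat equation [10]. The proof integrates by parts in the jump sizes, an idea of Bismut [2]; see also [1]. The resulting weight contains an inverse Malliavin matrix, which can be arbitrarily ill-conditioned. We bound the weight, without estimating this inverse, by a supremum of self-normalized stable sums. Single sums of this kind were studied in [16].

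### 3.2. Means of mixtures

Apart from (5), the next result uses the true density only through a lower bound on the marginal likelihood and, in part (iii), a posterior bound on the bandwidth.

**Theorem 3.2.** *Consider model (4) under (1) and (5). Suppose that, for some $\kappa\in(0,1)$,*
$$m_n\ge\exp(-n^\kappa)\quad\text{with }P_{\rm tr}\text{-probability tending to one}.\tag{8}$$

*(i) For every linear $g$, there is a constant $C$ such that, with high posterior probability,*
$$|\tilde Q(g)-\hat P_n(g)|\le(n^{-1/2}+n^{\kappa-1})(\log n)^C.$$

*(ii) If $\kappa<1/2$, then the Bernstein–von Mises theorem holds for every linear $g$.*

*(iii) If $\kappa<1/2$ and, for some $a>\kappa/4$, $\sigma\le n^{-a}$ with high posterior probability, then it holds for every $g\in\mathscr G$.*

Condition (8) with $\kappa<1/2$ corresponds to a prior concentration rate polynomially faster than $n^{-1/4}$.

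*Remark 3.2.* Let $\tau=0$ and let $g$ be linear. By (2),
$$\mathbb E[\tilde Q(g)\mid\mathbf X]=\frac1{n+\theta}\Big\{\sum_{i=1}^ng(X_i)-\gamma\sum_{j=1}^Kg(X_j^*)\Big\}.\tag{9}$$
The second sum is the source of the bias found in [7, 11, 13]. Bounding it term by term would require $K=o(\sqrt n)$, whereas $K$ is of order $n^\gamma$ under the prior. Theorem 3.2 needs no bound on $K$ and covers $\gamma\ge1/2$.

## 4. Applications

### 4.1. Smooth densities

Let $\beta(\sigma)=\inf_Pd_H(f_{\rm tr},f_{P,\sigma})$, where the infimum is over all probability measures. This function is non-decreasing, because a mixture with bandwidth $\sigma$ is also a mixture with any smaller bandwidth.

**Definition 4.1.** *The density $f_{\rm tr}$ has smoothness at least $s>0$ if $\beta(\sigma)\le\sigma^{s+o(1)}$ as $\sigma\to0$. It has smoothness exactly $s$ if $\beta(\sigma)=\sigma^{s+o(1)}$.*

By [22], Theorem 3, $\beta(\sigma)=O(\sigma^s)$ for the Hölder classes customary in this subject. These consist of the densities $f$ that are locally $s$-Hölder with envelope $L$, in the sense of [22], and for which, for some $\epsilon>0$, the functions $(L/f)^{(2s+\epsilon)/s}$ and $(|D^jf|/f)^{(2s+\epsilon)/|j|}$, $1\le|j|<s$, are $f$-integrable.

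**Proposition 4.1.** *Put $\kappa_1=\gamma/(1+\gamma)$ if $\tau>0$ and $\kappa_1=0$ if $\tau=0$. If $\sigma^{-d}$ has a gamma prior and $f_{\rm tr}$ has smoothness at least $s$, then (8) holds for every*
$$\kappa>\max\{d/(2s+d),\,\kappa_1\}.$$
*If $\sigma$ is fixed and $f_{\rm tr}=f_{P,\sigma}$ for some $P$, then (8) holds for every $\kappa>\kappa_1$.*

The proof follows the moment-matching approach of [8, 21, 22]. Since $\kappa_1<1/2$ for all $\gamma$, the threshold in parts (i) and (ii) below is the same throughout the family (1).

**Theorem 4.1.** *Consider model (4) under (1) and (5).*

*(i) If $\sigma^{-d}$ has a gamma prior and $f_{\rm tr}$ has smoothness at least $s>d/2$, then the Bernstein–von Mises theorem holds for every linear $g$.*

*(ii) Suppose also that the smoothness is exactly $s$, that $d\le3$ and, if $\tau>0$, that $s<2/\gamma$. Then it holds for every $g\in\mathscr G$.*

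*(iii) If $\sigma$ is fixed and $f_{\rm tr}=f_{P,\sigma}$ for some $P$, then it holds for every linear $g$.*

The prior depends on neither $n$ nor $s$. Part (ii) covers all moments and hence, by the delta method, the variance functional.

### 4.2. Rough densities

A rough density forces the posterior to use many clusters. If all of them lie on one side of the prior mean, the terms of the second sum in (9) cannot cancel.

**Theorem 4.2.** *Consider model (4) under (1) and (5), with a gamma prior on $\sigma^{-d}$. Let $f_{\rm tr}$ have smoothness exactly $s<d/2$. Let $g(y)=e\cdot y$, with $|e|=1$, and suppose that $g\ge c_0>0$ on the support of $f_{\rm tr}$. Then, for every $\eta>0$, with high posterior probability,*
$$n^{-2s/(2s+d)-\eta}\le P_{\rm tr}(g)-\tilde Q(g)\le n^{-2s/(2s+d)+\eta}.$$
*In particular, the posterior of $\tilde Q(g)$ does not contract at rate $n^{-1/2}$, and the coverage of its equal-tailed credible intervals of any fixed level tends to zero.*

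**Proposition 4.2.** *For every $d\ge1$ and $s>0$, there is a bounded density of smoothness exactly $s$ with compact support in $\{y_1\ge1\}$. It is Hölder of every order less than $s$.*

Thus $d/2$ cannot be lowered in Theorem 4.1(i), and $1/2$ cannot be raised in Theorem 3.2(ii). The failure occurs for every $\gamma>0$, already on the real line.

## 5. Concluding remarks

For the priors considered here, mixing reduces the bias of a mean but need not remove it. Theorem 3.2(i) bounds what remains, up to logarithmic factors, by the square of the prior concentration rate. Theorem 4.2 shows that this exponent is attained.

We have not treated the critical case $s=d/2$, or nonlinear $g$ outside the conditions of Theorem 3.2(iii). Theorem 3.1 involves no kernel and can be used for other mixtures whose likelihood is approximately a function of few means. Its proof uses the scaling of the stable intensity, so an extension to arbitrary NRMI's would need a further argument.

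## Appendix

Positive constants $C$ and $c$ may change from line to line. We begin with two lemmas on the stable random measure. Let $\psi:\mathbb X\to\mathbb R^N$ be bounded and measurable, with first coordinate equal to 1. Define
$$\Xi=\sup_p\frac{\big(\sum_jv_j|p(x_j)|\big)^2}{\sum_jv_j^2p(x_j)^2},$$
where $p$ ranges over the linear combinations of the coordinates of $\psi$ that are not $P_0$-a.e. zero. In both proofs, we may assume that the coordinates are linearly independent in $L^2(P_0)$, by passing to a maximal independent subfamily containing 1.

**Lemma A.1.** *There are $c,C>0$, depending only on $\gamma$, such that $\mathbb E_\gamma\mathrm e^{c\Xi}\le\mathrm e^{CN\log(2N)}$.*

**Proof.** It suffices to consider $p$ in the compact set $\mathscr S=\{p:P_0(|p|^\gamma)=1\}$. Choose $p_1,\dots,p_N\in\mathscr S$ whose coefficient vectors have the largest absolute determinant. By Cramer's rule, each $p\in\mathscr S$ has coordinates in $[-1,1]^N$ in this basis. The function $\bar p=\sum_i|p_i|$ satisfies $P_0(\bar p^\gamma)\le N$.

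Divide $[-1,1]^N$ into at most $\mathrm e^{CN\log(2N)}$ cubes of side at most $\eta=(2N)^{-1/\gamma}$. In each cube that meets $\mathscr S$, choose $p'\in\mathscr S$. Every $p$ in this cube satisfies
$$p_-:=(|p'|-\eta\bar p)_+\le|p|\le|p'|+\eta\bar p=:p_+.$$
Subadditivity of $t^\gamma$ gives $P_0(p_-^\gamma)\ge1/2$ and $P_0(p_+^\gamma)\le3/2$.

For $w\ge0$, the points $v_jw(x_j)$ form a Poisson process, and the mean number exceeding $y$ is $P_0(w^\gamma)y^{-\gamma}/\Gamma(1-\gamma)$. Given $x>0$, choose $y$ with $y^{-\gamma}/\Gamma(1-\gamma)=8x$. The number of $j$ with $v_jp_-(x_j)>y$ is Poisson with mean at least $4x$. It is therefore smaller than $x$ with probability at most $\mathrm e^{-x}$. The sum
$$U=\sum_j\min\{v_jp_+(x_j)/y,\,1\}$$
has mean at most $12x/(1-\gamma)$, and $\mathbb E_\gamma\mathrm e^U\le\exp(2\mathbb E_\gamma U)$. Hence $U>C_1x$ with probability at most $\mathrm e^{-x}$, where $C_1=1+24/(1-\gamma)$.

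Outside these two events, every $p$ in the cube satisfies $b:=(\sum_jv_j^2p(x_j)^2)^{1/2}\ge y\sqrt x$. Splitting according to whether $v_jp_+(x_j)>y$, we get
$$\sum_jv_j|p(x_j)|\le\sqrt U\,b+yU\le(\sqrt{C_1}+C_1)\sqrt x\,b.$$
By a union bound, $\Xi>Cx$ has probability at most $2\exp\{CN\log(2N)-x\}$. Integration in $x$ completes the proof. □

For $G\in C_c^1(\mathbb R^N)$ and bounded measurable $h$, let
$$\mathscr D_hG=\nabla G(\tilde\mu(\psi))\cdot\tilde\mu(h\psi).$$
This is the derivative at $t=0$ of $G(\tilde\mu(\psi))$ when $\tilde\mu$ is replaced by $\mathrm e^{th}\tilde\mu$.

**Lemma A.2.** $\ |\mathbb E_\gamma\mathscr D_hG|\le\|h\|_\infty\,\mathbb E_\gamma[\,|G(\tilde\mu(\psi))|\,(N+2\Xi)].$

**Proof.** Put $z_j=v_j\psi(x_j)$ and $h_j=h(x_j)$. The matrix $M=\sum_jz_jz_j^\top$ is a.s. invertible, since there are infinitely many atoms with i.i.d. locations. Define
$$b=\sum_jh_jz_j,\qquad a_j=z_j^\top M^{-1}b,\qquad\pi_j=z_j^\top M^{-1}z_j.$$
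Then $\sum_ja_jz_j=b$, $0\le\pi_j\le1$ and $\sum_j\pi_j=N$. Moreover,
$$\sum_ja_j^2=b^\top M^{-1}b=\sum_jh_ja_j\le\|h\|_\infty\sum_j|a_j|.$$
We have $a_j=v_jp(x_j)$ for $p=\psi^\top M^{-1}b$, so $(\sum_j|a_j|)^2\le\Xi\sum_ja_j^2$. Consequently,
$$\sum_j|a_j|\le\|h\|_\infty\,\Xi.\tag{10}$$

Let $\partial_j=v_j\,\partial/\partial v_j$ and write $G$ for $G(\tilde\mu(\psi))$. Direct differentiation gives
$$\sum_ja_j\partial_jG=\mathscr D_hG,\qquad\partial_ja_j=(1-2\pi_j)a_j+\pi_jh_j.$$
We claim that
$$\mathbb E_\gamma\sum_j\{\partial_j(Ga_j)-\gamma Ga_j\}=0.\tag{11}$$
The sum of the absolute values is integrable by (10) and Lemma A.1, because $T$ is bounded on the support of $G$. By the Mecke formula ([14], Theorem 4.1), the left-hand side of (11) is a constant multiple of
$$\mathbb E_\gamma\int_{\mathbb X}\int_0^\infty\frac{\partial}{\partial v}\{v^{-\gamma}\Theta(v,x)\}\,\mathrm dv\,P_0(\mathrm dx),$$
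where, with $z=v\psi(x)$,
$$\Theta(v,x)=G(\tilde\mu(\psi)+z)\,z^\top(M+zz^\top)^{-1}(b+h(x)z).$$
Now $\Theta=O(v)$ as $v\to0$ and $\Theta=0$ for large $v$. Since $\gamma<1$, the inner integral vanishes, which proves (11). Therefore,
$$\mathbb E_\gamma\mathscr D_hG=-\mathbb E_\gamma\Big[G\sum_j\{(1-\gamma-2\pi_j)a_j+\pi_jh_j\}\Big],$$
and the lemma follows from (10). □

**Proof of Theorem 3.1.** We may assume that $\omega\in C_c^1(0,\infty)$ and that $F$ is $C^1$ with values in $(0,1]$. The general case follows by approximating $\omega(T)$ in $L^q$, and then $F$ in $L^1$ of the sum of the laws of $\tilde P(\varphi)$ and $\tilde P_1(\varphi)$.

In each case, we construct variables $0\le G_t\le\omega(T_t)$, $t\in[0,1]$, where $T_t\stackrel d=T$. The function $J(t)=\mathbb E_\gamma G_t$ interpolates between the two expectations in the theorem, and
$$|J'(t)|\le C\delta\,\mathbb E_\gamma[G_t(N+\Xi_t)].\tag{12}$$
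Here, $\Xi_t$ is the variable of Lemma A.1 for a family of at most $N+3$ functions.

(i) Let $P_t$ be the probability measure proportional to $(\mathrm dP_1/\mathrm dP_0)^tP_0$. Write $\mathrm dP_t/\mathrm dP_0=\mathrm e^{\gamma\lambda_t}$, so that $|\partial_t\lambda_t|\le2\delta/\gamma$. By scaling, $\tilde\mu_t=\mathrm e^{\lambda_t}\tilde\mu$ is stable with base measure $P_t$. Set
$$T_t=\tilde\mu_t(\mathbb X),\qquad G_t=\omega(T_t)F(\tilde\mu_t(\varphi)/T_t).$$
On the cone containing the values of $\tilde\mu_t(1,\varphi)$, this agrees with a $C_c^1$ function. Lemma A.2, applied to $\tilde\mu_t$ with $\psi=(1,\varphi)$ and $h=\partial_t\lambda_t$, gives (12).

(ii) Set $T_t=T$ and
$$G_t=\omega(T)F\big(\tilde\mu(\mathrm e^{th}\varphi)/\tilde\mu(\mathrm e^{th})\big).$$
Both $G_t$ and $G_t\tilde\mu(h)/T$ agree with $C_c^1$ functions of $\tilde\mu(\psi)$, where $\psi=(1,h,\mathrm e^{th},\mathrm e^{th}\varphi)$. Multiplying $\tilde\mu$ by a constant affects only the factor $\omega(T)$. Hence the terms containing $\omega'$ cancel in
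$$\partial_tG_t=\mathscr D_hG_t-\mathscr D_1\{G_t\tilde\mu(h)/T\}.$$
Two applications of Lemma A.2 give (12).

Let $q'$ be conjugate to $q$. Jensen's inequality, Hölder's inequality and Lemma A.1 yield
$$\frac{\mathbb E_\gamma[G_t\Xi_t]}{J(t)}\le\frac{q'}c\log\frac{\mathbb E_\gamma[\omega(T_t)\mathrm e^{c\Xi_t/q'}]}{J(t)}\le C\{N\log(2N)-\log J(t)\}.$$
Thus $\Lambda(t)=N\log(2N)-\log J(t)$ satisfies $|\Lambda'|\le C\delta\Lambda$. Integration gives (6). □

For the mixture results, put $\ell=(\log n)^A$ and $\mathbb B=\{|y|\le\ell^{1/4}\}$. By (5), we can fix $A\ge4$ so large that $P_{\rm tr}(\mathbb B^c)\le n^{-2}$ for large $n$. We take $n$ large and work on the event that all observations lie in $\mathbb B$.

Let $C_1,\dots,C_K$ be the partition of $\{1,\dots,n\}$ induced by the latent values. Given this partition, $\sigma$ and $\mathbf Y$, the locations of the atoms of $\tilde P$ are independent of each other and of the weights. The unoccupied atoms have law $P_0$. With $\bar n_j=n_j+\sigma^2/\sigma_0^2$, normal conjugacy gives
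$$\bar n_jX_j^*\sim\mathrm N\Big(\sum_{i\in C_j}Y_i,\ \sigma^2\bar n_jI\Big).\tag{13}$$

The next two lemmas use standard approximation and covering arguments; compare [8, 24].

**Lemma A.3.** *Fix $\bar\sigma<\infty$. For $\sigma\in[1/n,\bar\sigma]$, there are $N\le\sigma^{-d}\ell^C$, a measurable map $\varphi_\sigma:\mathbb R^d\to[-1,1]^N$ vanishing outside $[-2\ell,2\ell]^d$ and vectors $c_\sigma(y)$ with $\|c_\sigma(y)\|_1\le\mathrm e^\ell$, such that*
$$|k_\sigma(y-x)-c_\sigma(y)\cdot\varphi_\sigma(x)|\le\mathrm e^{-\ell},\qquad y\in\mathbb B,\ x\in\mathbb R^d.$$

**Proof.** Cover $[-\ell,\ell]^d$ by disjoint lattice cubes of side $\sigma$. For $x$ outside these cubes, $k_\sigma(y-x)\le\mathrm e^{-\ell}$. On a cube with centre $x_0$, expand $k_\sigma(y-x)$ in powers of $(x-x_0)/\sigma\in[-1/2,1/2]^d$. By Cauchy's estimate on the unit polydisc, all coefficients are bounded by $\sigma^{-d}$. Keep the monomials whose exponents are all below $2\ell$. The error is at most $C\sigma^{-d}2^{-2\ell}\le\mathrm e^{-\ell}$. These monomials, multiplied by the indicators of the cubes, form $\varphi_\sigma$. □

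**Lemma A.4.** *Assume (8) and put $\underline\sigma=(n^\kappa\ell)^{-1/d}$.*

*(a) If events $E_n$, determined by $(\tilde P,\sigma,\mathbf X,\mathbf Y)$, satisfy $\mathbb P(E_n)=o(\mathrm e^{-n^\kappa})$, then $E_n^c$ holds with high posterior probability.*

*(b) With $P_{\rm tr}$-probability tending to one, for all $P$ and all $\sigma\ge\underline\sigma$,*
$$L_n(P,\sigma)\le\exp\{n^\kappa\ell^C-n\,d_H^2(f_{P,\sigma},f_{\rm tr})\}.$$

*(c) There is a constant $\bar\sigma$ such that, with high posterior probability,*
$$\underline\sigma\le\sigma\le\bar\sigma,\qquad d_H^2(f_{\tilde P,\sigma},f_{\rm tr})\le n^{\kappa-1}\ell^C,\qquad\min_if_{\tilde P,\sigma}(Y_i)\ge\mathrm e^{-\ell/7}.$$

*(d) For each $p>0$, with high posterior probability, $\max_i|X_i|\le\ell$ and $\int_{|y|>\ell}|y|^p\,\tilde Q(\mathrm dy)\le1/n$.*

**Proof.** (a) By Fubini's theorem, the $P_{\rm tr}$-expectation of $m_n\mathbb P(E_n\mid\mathbf Y)$ is at most $\mathbb P(E_n)$. Now use (8).

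(b) It suffices to consider $\sigma=\underline\sigma$, for which $N\le n^\kappa\ell^C$. Divide the measures $P$ into at most $\mathrm e^{3N\ell}$ classes according to the cube of side $\mathrm e^{-2\ell}$ that contains $P(\varphi_\sigma)$. Let $\bar f$ be the pointwise supremum of the densities in a class. Each density $f$ in the class satisfies $\bar f\le f+3\mathrm e^{-\ell}$ on $\mathbb B$, so
$$\int_{\mathbb B}\sqrt{\bar ff_{\rm tr}}\le1-\tfrac12d_H^2(f,f_{\rm tr})+C\mathrm e^{-\ell/2}.$$
By Markov's inequality, outside an event of probability at most $1/n$, every class satisfies
$$\prod_i\mathbb 1_{\mathbb B}(Y_i)\sqrt{\bar f(Y_i)/f_{\rm tr}(Y_i)}\le n\,\mathrm e^{3N\ell}\Big(\int_{\mathbb B}\sqrt{\bar ff_{\rm tr}}\Big)^n.$$
Squaring proves (b).

(c) The lower bound on $\sigma$ follows from (a), and the Hellinger bound then follows from (b) and (8). The upper bound on $\sigma$ follows from $\int\sqrt{f_{P,\sigma}f_{\rm tr}}\le C\sigma^{-d/2}$.

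By (2) and (3), given the other latent values, $X_i$ is a fresh draw from $P_0$ with probability at least $c/n$. For $\sigma\le\bar\sigma$, the predictive density of $Y_i$, given $\sigma$ and the other observations, is therefore at least $\mathrm e^{-C\sqrt\ell}$ on $\mathbb B$. Its reciprocal at $Y_i$ equals $\mathbb E[1/f_{\tilde P,\sigma}(Y_i)\mid\mathbf Y,\sigma]$. Markov's inequality and a union bound over $i$ give the last assertion.

(d) By (13), given the partition, $\sigma$ and $\mathbf Y$, each atom is normal with mean in $\mathbb B$ and covariance at most $\sigma_0^2I$, independently of the weights. For $\sigma\le\bar\sigma$, both claims follow from Gaussian tail bounds and Markov's inequality. □

**Proof of Theorem 3.2.** Let $g_n(y)=g(y)\chi(y/\ell)$, where $\chi$ is smooth, equals 1 for $|y|\le1$ and vanishes for $|y|\ge2$. The function $g_n$ and its first two derivatives are bounded by $\ell^C$. Since $\hat P_n(g_n)=\hat P_n(g)$, Lemma A.4(d) shows that it suffices to study
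$$Z_n=\sqrt n\{\tilde Q(g_n)-\hat P_n(g_n)\}.$$
Set $S_n=[\underline\sigma,\bar\sigma]$ in parts (i) and (ii), and $S_n=[\underline\sigma,n^{-a}]$ in part (iii). Fix $u\in\mathbb R$ and put $t=u/\sqrt n$. We write $e_n$ for a quantity of the form $n^{\kappa-1/2}\ell^C$, and note that $e_n=o(n^\kappa)$. The estimates below are uniform in $P$ and $\sigma\in S_n$, and hold with $P_{\rm tr}$-probability tending to one.

*Step 1: the perturbation.* Define
$$\Phi(x)=x+t\sigma^2\nabla g_n(x),\qquad h=tg_n+\tfrac12t^2\sigma^2|\nabla g_n|^2,\qquad\Psi P=P^h\circ\Phi^{-1}.$$
Let $S(x,y)=g_n(x)+\nabla g_n(x)\cdot(y-x)$. Completing the square gives
$$\mathrm e^{h(x)}k_\sigma(y-\Phi(x))=\mathrm e^{tS(x,y)}k_\sigma(y-x).$$
Write $f=f_{P,\sigma}$ and let $Q$ be the corresponding law. Let $\mathsf E$ denote expectation when $X\sim P$ and $Y\mid X\sim\mathrm N(X,\sigma^2I)$. Then
$$f_{\Psi P,\sigma}(y)=f(y)\,\frac{\mathsf E[\mathrm e^{tS}\mid Y=y]}{\mathsf E\,\mathrm e^{tS}}.\tag{14}$$

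The remainder $R(x,y)=g_n(y)-S(x,y)$ satisfies $|R|+|S|\le\ell^C(1+|y-x|)$. For $y\in\mathbb B$ and $|y-x|\le\sigma\sqrt\ell$, we have $|R|\le\rho_n$. Here, $\rho_n=0$ if $g$ is linear and $\rho_n=n^{-2a}\ell^C$ in part (iii). In both cases,
$$\rho_nn^{\kappa/2}\to0.\tag{15}$$
Define
$$r(y)=\mathbb 1_{\mathbb B}(y)\,\mathsf E[R\,\mathbb 1\{|Y-X|\le\sigma\sqrt\ell\}\mid Y=y].$$
This function is bounded by $\rho_n$ and does not depend on $u$.

*Step 2: the likelihood ratio.* Let $\mathcal E$ be the set of $(P,\sigma,\mathbf Y)$ for which $Q(\mathbb B^c)\le8n^{\kappa-1}$ and
$$|(\hat P_n-Q)(w)|\le4\|w\|_\infty n^{(\kappa-1)/2}\qquad\text{for }w=g_n,\ g_n^2,\ r.$$
For fixed $(P,\sigma)$, Hoeffding's inequality and $Q(\mathbb B)^n\le\mathrm e^{-nQ(\mathbb B^c)}$ give
$$Q^{\otimes n}(\mathcal E^c\cap\mathbb B^n)\le7\mathrm e^{-8n^\kappa}.\tag{16}$$
Put
$$\mathcal A=\{\sigma\in S_n,\ \min_if(Y_i)\ge\mathrm e^{-\ell/5}\}.$$
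By Lemma A.4, $\mathcal A\cap\mathcal E$ has high posterior probability. This set does not depend on $u$.

The region $|y-x|>\sigma\sqrt\ell$ contributes $O(\mathrm e^{-\ell/3})$ both to $f(y)$ and to $f(y)\mathsf E[\mathrm e^{tS}\mid Y=y]$. Hence, for $y\in\mathbb B$,
$$f(y)\,\mathsf E[\mathrm e^{tS}\mid Y=y]=f(y)\exp\{tg_n(y)-tr(y)+O(t^2\rho_n^2)\}+O(\mathrm e^{-\ell/3}).\tag{17}$$
For the denominator of (14),
$$\log\mathsf E\,\mathrm e^{tS}=t\,\mathsf ES+\tfrac12t^2\,\mathsf{Var}\,S+O(|t|^3\ell^C).\tag{18}$$
On $\mathcal E$, we have
$$\mathsf ES=Q(g_n)-Q(r)+O(n^{\kappa-1}\ell^C),\qquad\mathsf ER^2\le\rho_n^2+n^{\kappa-1}\ell^C\to0.$$
Also on $\mathcal E$, the variance of $g_n$ under $Q$ differs from the empirical variance of $g$ by $o(1)$. Thus $\mathsf{Var}\,S\to V$. Finally, $\sqrt n(\hat P_n-Q)(r)\to0$ on $\mathcal E$, by (15). Combining (14), (17) and (18), we obtain, on $\mathcal A\cap\mathcal E$,
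$$\log\frac{L_n(\Psi P,\sigma)}{L_n(P,\sigma)}=-uZ_n-\tfrac12u^2V+O(e_n)+o(1).\tag{19}$$

*Step 3: stability of the marginal likelihood.* We show that
$$\int_{\mathcal A\cap\mathcal E}L_n(\Psi P,\sigma)\,\mathrm d\Pi=m_n\exp\{O(e_n)+o(1)\}.\tag{20}$$
Let $\hat f(y)=c_\sigma(y)\cdot P(\varphi_\sigma)$. For $j=4,6$, define
$$F_j(P,\sigma)=\mathbb 1\{\sigma\in S_n,\ \min_i\hat f(Y_i)\ge\mathrm e^{-\ell/j}\}\prod_i\frac{\hat f(Y_i)}{f_{\rm tr}(Y_i)}.$$
Wherever $F_j\ne0$, we have $F_j=(1+o(1))L_n$. By Lemma A.4(b) and (c),
$$F_j\le\exp(n^\kappa\ell^C),\qquad\int F_j\,\mathrm d\Pi=(1+o(1))m_n.\tag{21}$$

For fixed $\sigma$ and $\mathbf Y$, $F_j$ is a function of $N\le n^\kappa\ell^C$ means of $P$. The map $\Phi$ is a $C^1$ diffeomorphism and equals the identity for $|x|\ge2\ell$. The change of variables formula gives
$$\|h\|_\infty+\Big\|\log\frac{\mathrm d(P_0\circ\Phi^{-1})}{\mathrm dP_0}\Big\|_\infty\le\delta:=\ell^Cn^{-1/2}.$$
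Theorem 3.1(ii) compares $(\Psi\tilde P)(\varphi_\sigma)=\tilde P^h(\varphi_\sigma\circ\Phi)$ with $\tilde P(\varphi_\sigma\circ\Phi)$. The measure $\tilde P\circ\Phi^{-1}$ is of Gibbs type with base measure $P_0\circ\Phi^{-1}$, so Theorem 3.1(i) compares the latter vector with $\tilde P(\varphi_\sigma)$. Consequently, (6) and (7) hold for the pair $\Psi\tilde P$, $\tilde P$.

Divide $F_j$ by its upper bound in (21) and apply (7) with $x=n^\kappa\ell^{C'}$, for $C'$ large. After integration over $\sigma$, the integrals $I_0=\int F_j(P,\sigma)\,\mathrm d\Pi$ and $I_1=\int F_j(\Psi P,\sigma)\,\mathrm d\Pi$ satisfy
$$I_1\le\mathrm e^{e_n}(I_0+\mathrm e^{-2n^\kappa}),\qquad I_0\le\mathrm e^{e_n}(I_1+\mathrm e^{-2n^\kappa}).$$
By (8) and (21), $I_1=m_n\exp\{O(e_n)+o(1)\}$ for both values of $j$.

By (14), (17) and (18), $f_{\Psi P,\sigma}=(1+o(1))f+O(\mathrm e^{-\ell/3})$ on $\mathbb B$. Therefore,
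$$(1-o(1))F_6(\Psi P,\sigma)\le\mathbb 1_{\mathcal A}\,L_n(\Psi P,\sigma)\le(1+o(1))F_4(\Psi P,\sigma).$$
This proves (20) with $\mathcal A$ in place of $\mathcal A\cap\mathcal E$.

It remains to bound the contribution of $\mathcal A\setminus\mathcal E$. By (14), Jensen's inequality and (18),
$$\Big(\int f_{\Psi P,\sigma}^2/f\Big)^n\le\Big(\frac{\mathsf E\,\mathrm e^{2tS}}{(\mathsf E\,\mathrm e^{tS})^2}\Big)^n\le\exp(\ell^C).$$
By (16) and the Cauchy–Schwarz inequality, $\mathcal E^c\cap\mathbb B^n$ has probability $o(\mathrm e^{-3n^\kappa})$ under sampling from $f_{\Psi P,\sigma}$. Fubini's theorem and Markov's inequality then give
$$\int_{\mathcal A\setminus\mathcal E}L_n(\Psi P,\sigma)\,\mathrm d\Pi\le\mathrm e^{-3n^\kappa}$$
with $P_{\rm tr}$-probability tending to one. This is negligible by (8), so (20) holds.

*Step 4: conclusion.* By (19) and (20), for every $u\in\mathbb R$,
$$\log\mathbb E[\mathrm e^{-uZ_n}\mathbb 1_{\mathcal A\cap\mathcal E}\mid\mathbf Y]=\tfrac12u^2V+O(e_n)+o(1).$$
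Taking $u=\pm1$ and using Markov's inequality proves (i). If $\kappa<1/2$, then $e_n\to0$. The Laplace transform of $Z_n$, conditioned on a set of high posterior probability, then converges in probability to that of $\mathrm N(0,V)$. Every subsequence has a further subsequence along which this convergence is almost sure for all rational $u$. The continuity theorem gives (ii) and (iii). □

**Proof of Proposition 4.1.** Consider first the gamma prior, and let $\sigma_n=n^{-1/(2s+d)}$. Choose a mixing distribution that attains $\beta(2\sigma_n)$ up to $1/n$, and mix it with $P_0$, giving $P_0$ weight $1/n$. The resulting density $f^*$ satisfies
$$n\,d_H^2(f^*,f_{\rm tr})\le n^{d/(2s+d)+o(1)},\qquad f^*\ge\mathrm e^{-C\sqrt\ell}\ \text{ on }\mathbb B.$$

Let $\bar f$ be $f_{\rm tr}$ conditioned on $\mathbb B$. The inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ gives $\mathrm{KL}(\bar f,f^*)\le C\ell\,d_H^2(\bar f,f^*)$. Under sampling from $\bar f$, the positive part of $\sum_i\log(\bar f/f^*)(Y_i)$ has expectation at most $n\,\mathrm{KL}(\bar f,f^*)+1$. Samples from $\bar f$ and from $f_{\rm tr}$ differ by at most $1/n$ in total variation. Hence, with $P_{\rm tr}$-probability tending to one,
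$$\prod_i\frac{f^*(Y_i)}{f_{\rm tr}(Y_i)}\ge\exp\{-n^{d/(2s+d)+o(1)}\}.\tag{22}$$

Fix $\sigma\in[\sigma_n,2\sigma_n]$ and write $f^*=f_{P,\sigma}$. By Carathéodory's theorem, $P(\varphi_\sigma)$ is also attained by a distribution with at most $N+1$ atoms, all in $[-3\ell,3\ell]^d$. Let $A_1,A_2,\dots$ be the distinct lattice cubes of side $\mathrm e^{-\ell}$ containing these atoms, and let $w_1,w_2,\dots$ be their masses. Then $\mathrm e^{-C\ell^2}\le P_0(A_j)\le C\mathrm e^{-\ell}$.

Set $(\epsilon,t_n)=(1/n,\,n)$ if $\tau=0$, and $(\epsilon,t_n)=(n^{-1/(1+\gamma)},\,n^{\kappa_1})$ if $\tau>0$. Consider the event
$$\tilde\mu(A_j)-t_nw_j\in[n^{-3},2n^{-3}]\ \text{ for all }j,\qquad\tilde\mu\Big(\mathbb R^d\setminus\bigcup_jA_j\Big)\le\epsilon t_n.\tag{23}$$
Under the stable law, these masses are independent and $\tilde\mu(A)\stackrel d=P_0(A)^{1/\gamma}T$. The density of $T$ is at least $cy^{-1-\gamma}$ for $y\ge1$. Its distribution function is at least $\exp(-Cy^{-\gamma/(1-\gamma)})$ for $y\le1$; see [26]. Thus (23) has probability at least $\exp(-CN\ell^2-Cn^{\kappa_1})$.

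On (23), $t_n\le T\le(1+2\epsilon)t_n$, so $\omega(T)\ge n^{-C}\exp(-Cn^{\kappa_1})$. By Lemma A.3 and the Lipschitz bound for $k_\sigma$, we also have, on $\mathbb B$,
$$f_{\tilde\mu/T,\sigma}\ge\frac{f^*-\mathrm e^{-\ell/2}}{1+2\epsilon}\ge(1-3\epsilon)f^*.$$
Finally, $n\epsilon=n^{\kappa_1}$, and the prior probability of $[\sigma_n,2\sigma_n]$ is at least $\exp(-C\sigma_n^{-d})$. Together with (22), this gives
$$m_n\ge\exp\{-n^{d/(2s+d)+o(1)}-Cn^{\kappa_1}\}.$$

For fixed $\sigma$, use the same argument with $f^*=(1-1/n)f_{\rm tr}+f_{P_0,\sigma}/n$. In this case, $N$ and the exponent in (22) are bounded by $\ell^C$. □

**Proof of Theorem 4.1.** We have $\kappa_1<1/2$, and $d/(2s+d)<1/2$ if and only if $s>d/2$. Parts (i) and (iii) follow from Proposition 4.1 and Theorem 3.2(ii).

If the smoothness is exactly $s$ and (8) holds, then Lemma A.4(c) and the monotonicity of $\beta$ show that
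$$\sigma\le n^{-a}\ \text{ with high posterior probability, for every }a<\frac{1-\kappa}{2s}.\tag{24}$$
We can choose $a>\kappa/4$ if $\kappa<2/(s+2)$. The inequality $d/(2s+d)<2/(s+2)$ is equivalent to $d<4$. The inequality $\gamma/(1+\gamma)<2/(s+2)$ is equivalent to $\gamma s<2$. Part (ii) therefore follows from Theorem 3.2(iii). □

**Proof of Theorem 4.2.** Put $\kappa_0=d/(2s+d)>1/2$. By Proposition 4.1, (8) holds for all $\kappa\in(\kappa_0,1)$. Since $\hat P_n(g)-P_{\rm tr}(g)=O_P(n^{-1/2})$, the upper bound follows from Theorem 3.2(i).

For the lower bound, take $\epsilon>0$ and $\kappa-\kappa_0>0$ small, and put $\varsigma=n^{-1/(2s+d)+\epsilon}$. The following assertions hold with high posterior probability, and $O_P$ refers to the joint law of the data and a posterior draw. By (24), $\sigma\le\varsigma$.

Under $\mathbb P$, the vectors $\xi_i=(Y_i-X_i)/\sigma$ are i.i.d. standard normal. The event $\sum_i|\xi_i|^2>2dn$ has probability at most $\mathrm e^{-cn}$. Also,
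$$\mathbb E\exp\Big(\tfrac14\sum_i|\xi_i|^2\mathbb 1\{|\xi_i|>\ell\}\Big)\le2.$$
By Lemma A.4(a),
$$\sum_i|\xi_i|^2\le2dn,\qquad\sum_i|\xi_i|^2\mathbb 1\{|\xi_i|>\ell\}\le8n^\kappa.\tag{25}$$

By the first bound, at least $n/2$ observations lie within $2\sqrt d\,\varsigma$ of one of the $K$ distinct latent values. Since $f_{\rm tr}$ is bounded, a Chernoff bound over the lattice cubes of side $\varsigma$ that meet $\mathbb B$ shows that every ball of this radius contains at most $Cn\varsigma^d$ observations. Hence
$$K\ge c\varsigma^{-d}=cn^{\kappa_0-d\epsilon}.\tag{26}$$
Choose one observation from each cluster and use $g(Y_i)\ge c_0$. The second bound in (25) gives
$$\sum_jg(X_j^*)\ge\frac{c_0K}2-\sum_i|Y_i-X_i|\,\mathbb 1\{|Y_i-X_i|>c_0/2\}\ge\frac{c_0K}2-C\varsigma^2n^\kappa\ge\frac{c_0K}4,\tag{27}$$
where the last step uses (26).

Summing (13) over the clusters and using (27), we obtain
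$$\sum_jn_jg(X_j^*)=n\hat P_n(g)-\frac{\sigma^2}{\sigma_0^2}\sum_jg(X_j^*)+O_P(\sqrt n)\le n\hat P_n(g)+O_P(\sqrt n).$$
Now apply (2), which remains valid given $(\mathbf X,\sigma,\mathbf Y)$. The Dirichlet parameters sum to at least $(1-\gamma)n$, and $\max_j|X_j^*|\le\ell$. Therefore,
$$\sum_{j=1}^KW_jg(X_j^*)\le\frac{n\hat P_n(g)-\gamma c_0K/4}{n-K\gamma}+O_P(\ell n^{-1/2}).$$
The fraction lies in $[0,C\ell]$. By (3),
$$1-W_0\le\frac{n-K\gamma}n+O_P(n^{-1/2}).$$

The term $W_0\tilde P'(g)$ has conditional mean zero. Its conditional variance is $\sigma_0^2$ times the probability that $X_{n+1}$ is new and $X_{n+2}=X_{n+1}$. By (2), applied to $n+1$ values, this probability is at most
$$\frac{1-\gamma}{n+1-(K+1)\gamma}\le\frac1{n+1}.$$
Since $\tilde Q(g)=\tilde P(g)$, we conclude that
$$\tilde Q(g)\le\hat P_n(g)-\frac{\gamma c_0K}{4n}+O_P(\ell n^{-1/2}).$$
For small $\epsilon$, we have $\kappa_0-d\epsilon>1/2$, so (26) gives the lower bound. Every fixed posterior quantile then lies below $P_{\rm tr}(g)$ with probability tending to one, which proves the assertion on coverage. □

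**Proof of Proposition 4.2.** Take an integer $p\ge s$, put $M=8p$ and let $e_1$ be the first unit vector. Define
$$w(y)=(1-|y-2e_1|^2)_+^M,\qquad b(y)=1+c\sum_{k\ge1}2^{-ks}\cos(2^ky_1),$$
with $c>0$ so small that $b\ge1/2$. Let $f_{\rm tr}\propto wb$. This density has the required support and Hölder regularity.

*Lower bound on $\beta$.* Since $w\in C_c^{M-1}$, the Fourier transform of $wb$ at $2^ke_1$ equals $(c/2)2^{-ks}\int w+O(2^{-k(M-1)})$. That of $f_{P,\sigma}$ has modulus at most $\exp(-\sigma^24^k/2)$. Put $\lambda=\log(1/\sigma)$ and choose $2^k\asymp\lambda/\sigma$. For small $\sigma$ and all $P$,
$$2d_H(f_{\rm tr},f_{P,\sigma})\ge\|f_{\rm tr}-f_{P,\sigma}\|_1\ge c(\sigma/\lambda)^s.$$

*Upper bound on $\beta$.* Let $b_\sigma$ be the series for $b$ truncated at $2^k\le1/\sigma$. Then $|b-b_\sigma|\le C\sigma^s$. For derivatives of order $1\le j\le2p$,
$$\sigma^j|D^jb_\sigma|\le C\lambda\sigma^{\min(j,s)},\qquad|D^jw|\le Cw^{1-j/M}.\tag{28}$$
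Following the correction device of [22], set
$$q=\sum_{j<p}\frac{(-\sigma^2\Delta/2)^j}{j!}(wb_\sigma).$$
Where $w^{1/M}\ge\sqrt\sigma$, (28) gives $|q-wb_\sigma|=o(w)$, so $q\ge0$. Elsewhere, $|q|\le C\sigma^{M/2}$.

Taylor's formula for the heat semigroup and (28) give
$$|k_\sigma*q-wb_\sigma|\le C\sigma^{2p}\sup_{\sigma'\le\sigma}k_{\sigma'}*|\Delta^p(wb_\sigma)|\le C\lambda\sigma^s\sup_{\sigma'\le\sigma}k_{\sigma'}*\sqrt w.$$
Since $w^{1/M}$ is Lipschitz, the last supremum is at most $C(\sqrt w+\sigma^{M/2})$. Hence
$$|k_\sigma*q_+-wb|\le C\lambda\sigma^s\sqrt{wb}+C\sigma^{2s},$$
which implies $|\sqrt{k_\sigma*q_+}-\sqrt{wb}|\le C\lambda\sigma^s$. Outside a fixed neighbourhood of the support of $w$, the mass of $k_\sigma*q_+$ is smaller than any power of $\sigma$. Integrating and normalizing $q_+$ gives $\beta(\sigma)\le C\lambda\sigma^s$. □
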